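# Sharp Complexity Thresholds for Learning Tree Patterns from Example Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the problem of deciding whether some tree pattern agrees with a set of example graphs. The classification of this problem by Cohen and Weiss (ICDT 2015) has two entries without matching upper and lower bounds. We determine the complexity of both, and identify where each becomes hard.

The first entry concerns positive undirected examples, arbitrary embeddings, and patterns without wildcards or descendant edges. Call a label *repeated* if it occurs more than once in some example. We show that satisfiability is polynomial with one repeated label, NP-complete with two, and PSPACE-complete with three or more. PSPACE-hardness holds even if every example is a caterpillar of maximum degree three in which each distinguished label occurs once. For such datasets, lowering either the degree or the number of repeated labels to two makes satisfiability polynomial.

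The second entry concerns injective embeddings with positive and negative examples, when labels may repeat or wildcards are allowed. We show that it is $\Sigma_2^P$-complete, for directed and undirected graphs, with or without descendant edges. One positive example, one negative example and one repeated label suffice. For uniquely labeled graphs and patterns with wildcards, two positive examples and one negative example suffice.

**Keywords and phrases** tree patterns, learning from examples, graph products, polynomial hierarchy

## 1 Introduction

A user who wishes to query a collection of labeled graphs may find it easier to point at examples than to write a query. The system must then find a query that matches the positive examples and none of the negative ones. Cohen and Weiss [6] studied this task for tree patterns. They call the existence question *satisfiability*, and the corresponding search problem *learning*.

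Their main result classifies satisfiability according to the features of the patterns, the type of embedding and the form of the examples. Two entries of the classification are not tight.

- For positive undirected examples, arbitrary embeddings, and patterns without wildcards or descendant edges, the problem is shown only to be NP-hard [6, Theorem 10].
- For injective embeddings with positive and negative examples, when labels may repeat or wildcards are allowed, it is shown to be NP-hard, coNP-hard and in $\Sigma_2^P$ [6, Theorem 16].

The following example shows why the first entry is not trivial even on very simple graphs.

▶ **Example 1.** Let $g_1$ and $g_2$ be undirected paths whose labels read $SababcF$ and $SabcbcF$. We seek a pattern, without wildcards or descendant edges, that joins $S$ to $F$ in both. Neither path embeds in the other. However, the path $SababcbcF$ embeds in both, since an embedding may walk back and forth along an edge. This solution disappears if the examples are directed from $S$ to $F$, or if embeddings must be injective.

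Walking back and forth in one example gives the other examples time to advance. We show that this effect is powerful enough to simulate polynomial space on undirected *trees*. By contrast, on directed trees a pattern of this kind has polynomial size, so the problem is in NP.

The main contributions of this paper are exact complexities for both entries, together with thresholds for hardness.

1. **Positive undirected examples** (Table 1). In the setting of the first entry, satisfiability is polynomial, NP-complete or PSPACE-complete according to whether one, two or at least three labels may repeat. Hardness for PSPACE holds on caterpillars of maximum degree three with unique distinguished labels. On these datasets, the problem becomes polynomial if the degree or the number of repeated labels is lowered to two.
2. **Injective embeddings** (Table 2). Every setting of the second entry is $\Sigma_2^P$-complete. The reductions use the least possible numbers of positive and negative examples, unless $\mathrm{NP}=\Sigma_2^P$.

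The upper bounds for two repeated labels rest on a result of independent interest. Given any number of digraphs, one can decide in polynomial time whether two nodes of their direct product are weakly connected.

## 2 Related Work

Earlier work falls into three groups: learning queries from examples, intersection and reconfiguration problems, and connectivity of graph products.

**Learning Queries from Examples.** The closest work is that of Cohen and Weiss [6], whose definitions we use. It also has a journal version [7]. Our comparisons and theorem numbers refer to [6], as the full text of [7] was not available to us.

Fitting problems have since been studied for conjunctive and regular path queries [1], for tree-shaped conjunctive queries [4], and for temporal path queries [16]. Fitting tree-shaped conjunctive queries is EXPTIME-complete (see [4]), but those queries may branch freely, whereas every leaf of a pattern here is an output node. The second level of the polynomial hierarchy appears in the consistency problems of Ko and Tzeng [12] and in query containment under injective semantics [8]. Our lower bound concerns path patterns and only two or three example graphs.

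**Intersection and Reconfiguration Problems.** The PSPACE bound of [6] for positive directed examples comes from intersection of automata [13]. Reversible moves are known not to reduce the power of polynomial space [14], and intersection remains PSPACE-complete for inverse automata [3], even over a fixed alphabet [2]. These results suggest PSPACE-hardness for unrestricted undirected examples. They do not address caterpillars or the exact number of node labels needed.

Our reduction starts from the reconfiguration problem of Gopalan, Kolaitis, Maneva and Papadimitriou [9]. We also borrow the encoding of assignments by primes [19], which is used in [6] as well, and a textbook reduction to Hamiltonian path [17].

**Connectivity of Graph Products.** The mountain climbing theorem says that climbers on different slopes can reach a summit while staying at equal heights [20]. A discrete form, for oriented paths, is due to Häggkvist, Hell, Miller and Neumann-Lara [10]. Lemma 4 is a version of this known fact with an explicit, compressible schedule. Reading a two-letter word as a walk on a line labeled with period four is a device from scenery reconstruction [15].

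Chen and Chen [5], following Harary and Trauth [11], characterized when a product of digraphs is weakly connected as a whole. Theorem 5 uses height invariants of the kind found in that work to decide connectivity between two given nodes, with the number of factors part of the input.

## 3 Definitions

We recall the framework of [6] and introduce one new parameter.

**Graphs and Examples.** Graphs are finite, and every node has one label. Loops are permitted and add two to the degree, although no reduction uses them. A *caterpillar* is a tree in which every node lies on, or is adjacent to, a single path.

A *dataset* $\Delta$ consists of example graphs, each marked positive or negative, and a tuple $(l_1,\dots,l_n)$ of distinct *distinguished labels*. The examples are all directed or all undirected, and we assume that at least one is positive. The dataset is *positive* if all examples are. It is *output identifying* if each $l_i$ occurs exactly once in each example.

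A label is *repeated* if two distinct nodes of the same example carry it. We write $r(\Delta)$ for the number of repeated labels. The dataset is *uniquely labeled* if $r(\Delta)=0$.

**Tree Patterns.** A *pattern* is a labeled tree with a tuple $(o_1,\dots,o_n)$ of *output nodes* that includes all leaves. For directed datasets the tree is rooted and directed away from its root. A node may carry the *wildcard* $*$, and each edge is a *child edge* or a *descendant edge*. We call a pattern *plain* if it has neither wildcards nor descendant edges.

**Embeddings.** An *embedding* of a pattern in an example is a map of nodes that

- preserves all labels other than $*$;
- sends child edges to edges, and descendant edges to paths of positive length, respecting directions;
- sends each $o_i$ to a node labeled $l_i$.

An embedding is *injective* if it is injective on the nodes of the pattern.

**Problems of Interest.** A pattern *(injectively) satisfies* $\Delta$ if it has an (injective) embedding in every positive example and in no negative example. *(Injective) satisfiability* asks whether such a pattern exists, and *learning* asks to find one.

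Patterns may be very large, so, as in [6], learning may return a compact representation. Ours is a tree whose edges stand for paths. The label word of each path is given by a *straight-line grammar*, that is, a context-free grammar with one rule per nonterminal and no recursion.

## 4 Positive Datasets

Throughout this section, datasets are positive and undirected, patterns are plain, and embeddings need not be injective. Table 1 summarizes the results.

**Table 1** Satisfiability for positive undirected datasets and plain patterns (refining Case 1.12 of [6]).

| | Repeated labels | Examples | Dataset | Complexity |
|---|---|---|---|---|
| 1.1 | at most 1 | any | any | PTIME (Thm. 3) |
| 1.2 | any | one has maximum degree at most 2 | output identifying | PTIME (Thm. 3) |
| 1.3 | at most 2 | forests | output identifying | PTIME (Thm. 3) |
| 1.4 | at most 2 | any | output identifying, or any | NP-complete (Thm. 6) |
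| 1.5 | at most 3, or any | caterpillars of maximum degree 3, or any | output identifying, or any | PSPACE-complete (Thm. 7) |

Let $g_1,\dots,g_m$ be the examples. The nodes of the *multiplication graph* $\Pi=g_1\otimes\dots\otimes g_m$ are the tuples $(v_1,\dots,v_m)$ of equally labeled nodes, with $v_j$ in $g_j$. A tuple inherits the common label, and two tuples are adjacent if they are adjacent in every coordinate.

▶ **Proposition 2** ([6, Proposition 6]). *A plain pattern satisfies $\Delta$ if and only if some component of $\Pi$ contains all the distinguished labels.*

Indeed, embeddings in all the examples combine into an embedding in $\Pi$. Conversely, a minimal subtree of $\Pi$ through one chosen node for each distinguished label is a satisfying pattern.

**Polynomial Cases.** Once a label repeats, $\Pi$ may be exponentially large. Nevertheless, three cases are tractable.

▶ **Theorem 3.** *For positive undirected datasets and plain patterns, satisfiability and learning (in compact representation) are in polynomial time under each of the following conditions:*

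1. *$r(\Delta)\le 1$;*
2. *$\Delta$ is output identifying, and some example has maximum degree at most two;*
3. *$\Delta$ is output identifying, $r(\Delta)\le 2$, and all examples are forests.*

We give the idea of each result here. Complete proofs appear in the appendix.

Case (1) is a parity argument. The other two cases use mountain climbing. A *$k$-layered graph* is an undirected graph whose nodes are divided into levels $0,\dots,k$, with every edge joining consecutive levels. The *shape* of a walk is the word over $\{+,-\}$ that records its upward and downward steps. For a shape $W$, let $\overline W$ be the shape of the reversed walk. Given $N\geq 1$, define
$$U_0=\varepsilon,\qquad Y_k=U_{k-1}\,\overline{U}_{k-1}\,(+)\,U_{k-1},\qquad U_k=Y_k\,(\overline{Y}_k\,Y_k)^N .$$
These equations and their reversals give a straight-line grammar for $U_k$ of size polynomial in $k$ and $N$.

▶ **Lemma 4.** *Consider a $k$-layered graph with at most $N$ nodes per level. If a node $x$ of level $0$ is connected to a node $y$ of level $k$, then some walk from $x$ to $y$ has shape $U_k$.*

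For Case (2), the levels are the positions along a path in the example of degree at most two.

For Case (3), let the repeated labels be $a$ and $b$, and label the integers by
$$\lambda(h)=\begin{cases}a & h\equiv 0,1 \pmod 4,\\ b & h\equiv 2,3\pmod 4.\end{cases}$$
Every integer has exactly one neighbor of each label. Thus, once a starting point is fixed, a word over $\{a,b\}$ is the same thing as a sequence of upward and downward steps.

This leads to a question about the *direct product* $D_1\times\dots\times D_m$ of digraphs. Its nodes are all tuples, and it has an arc $x\to y$ when $x_j\to y_j$ is an arc for every $j$. Two nodes are *weakly connected* if they are connected when directions are ignored.

▶ **Theorem 5.** *Given digraphs $D_1,\dots,D_m$ and two nodes of their direct product, one can decide whether the nodes are weakly connected in time polynomial in the total size of $D_1,\dots,D_m$.*

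The algorithm widens, one level at a time, the range of heights that all coordinates can traverse together. If the range stops growing early, Lemma 4 lets us treat the coordinates separately. Otherwise the range is unbounded, and only a system of congruences remains.

**Intractable Cases.** With two repeated labels, Theorem 5 lets us verify that a long walk exists from its endpoints alone. Choosing the endpoints is what remains hard.

▶ **Theorem 6.** *For positive undirected datasets with $r(\Delta)\le 2$ and plain patterns, satisfiability is NP-complete. Hardness holds for output identifying datasets with two distinguished labels and four labels in total.*

A third repeated label allows a walk to step off the line, and this changes the complexity.

▶ **Theorem 7.** *For positive undirected datasets and plain patterns, satisfiability is PSPACE-complete. Hardness holds for output identifying datasets with two distinguished labels and three other labels, in which every example is a caterpillar of maximum degree at most three.*

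In the reduction, each example stores the state of one register. All examples move in step along a line labeled by $\lambda$. To change state, an example must cross a node with the third label. It can do so only if every other example has a leaf with that label at its current position. These leaves encode the constraints between registers.

## 5 Datasets with Positive and Negative Examples

We now turn to injective satisfiability. Table 2 summarizes the results. Every row holds for directed and for undirected datasets, whether or not descendant edges are allowed.

**Table 2** Injective satisfiability (refining Case 2.8 of [6]). A dash means that the value does not matter. The last two rows remain valid when larger numbers are allowed.

| | Positive examples | Negative examples | Repeated labels | Wildcards | Complexity |
|---|---|---|---|---|---|
| 2.1 | – | 0 | – | – | in NP ([6]) |
| 2.2 | – | – | 0 | no | in NP ([6]) |
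| 2.3 | 1 | – | 0 | yes | in NP (Prop. 8) |
| 2.4 | 1 | 1 | 1 | – | $\Sigma_2^P$-complete (Thm. 9) |
| 2.5 | 2 | 1 | 0 | yes | $\Sigma_2^P$-complete (Thm. 9) |

**Cases in NP.** We first record the upper bounds. All but the last are from [6].

▶ **Proposition 8.** *Injective satisfiability is in $\Sigma_2^P$. It is in NP if there are no negative examples. It is also in NP for uniquely labeled datasets, if wildcards are prohibited or there is only one positive example.*

**Cases Complete for $\Sigma_2^P$.** Hardness begins immediately outside these cases.

▶ **Theorem 9.** *Consider output identifying datasets with two distinguished labels and one negative example. Injective satisfiability is $\Sigma_2^P$-complete in each of the following cases:*

1. *there is one positive example and one repeated label, with wildcards allowed or prohibited;*
2. *there is one positive example and there are four labels in total, with wildcards allowed or prohibited;*
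3. *there are two positive examples, the dataset is uniquely labeled, and wildcards are allowed.*

*Each statement holds for directed and for undirected datasets, whether or not descendant edges are allowed.*

One construction proves all the cases. A path through the positive example chooses values for the existential variables of a formula and then runs along a long tail. In the negative example, these choices occupy certain nodes of a Hamiltonian path instance. The tail fits into the remaining nodes exactly when the chosen values extend to a satisfying assignment.

Descendant edges need extra care, since they let a pattern mention both values of a variable. The negative example therefore contains bypasses. They accommodate such patterns, but are dead ends for the intended ones.

## 6 Conclusion

The two entries left open in [6] are complete for PSPACE and for $\Sigma_2^P$. For positive undirected examples and plain patterns, the number of repeated labels separates polynomial, NP-complete and PSPACE-complete cases. For injective embeddings, a single negative example already gives the full complexity.

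Several questions remain. We have not studied minimal patterns in the new polynomial cases, and the patterns built from Lemma 4 can be far from minimal. It would also be interesting to determine how the number of repeated labels affects non-injective satisfiability when negative examples are present.

## A Proofs for Section 4

### A.1 Proof of Lemma 4

We use induction on $k$. If $k=0$, there are no edges and $x=y$.

Let $k\ge1$. Call a walk from level $0$ to level $k$ a *crossing* if all its visits to level $0$ precede all its visits to level $k$. Consider a crossing $w_0,\dots,w_L$. Let $\tau$ be its last time at level $0$ and $\sigma$ its first time at level $k$, so $\tau<\sigma$.

The walks $w_0,\dots,w_{\sigma-1}$ and $w_\tau,\dots,w_{\sigma-1}$ go from level $0$ to level $k-1$ within levels $0,\dots,k-1$. The walk $w_{\tau+1},\dots,w_L$ goes from level $1$ to level $k$ within levels $1,\dots,k$. By induction there are walks of the following shapes:
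$$w_0\xrightarrow{\,U_{k-1}\,}w_{\sigma-1}\xrightarrow{\,\overline U_{k-1}\,}w_\tau\xrightarrow{\,+\,}w_{\tau+1}\xrightarrow{\,U_{k-1}\,}w_L .$$
Hence the ends of every crossing are joined by a walk of shape $Y_k$.

Now take a simple path from $x$ to $y$. List its visits to levels $0$ and $k$, and group them into maximal runs at the same level. There are $2q$ runs, for some $1\le q\le N$. Cut the path at one visit from each run, choosing $x$ and $y$ in the first and last runs. The pieces are alternately crossings and reversed crossings. So some walk from $x$ to $y$ has shape $Y_k(\overline Y_kY_k)^{q-1}$. Traversing its last piece back and forth extends the shape to $U_k$. ◀

### A.2 Proof of Theorem 5

Let $D$ be the product, let $s,t$ be the given nodes, and let $N$ be the largest number of nodes of any $D_j$. In this proof a walk may traverse an arc forwards, a step $+$, or backwards, a step $-$. Its *heights* are the partial sums of its steps, starting at $0$, and its *net height* is the final sum. "Connected" means weakly connected. Walks of the same shape in all the $D_j$ combine into a walk in $D$.

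Let $D_j[k]$ be the $k$-layered graph on the pairs $(v,h)$, $0\le h\le k$, with an edge between $(u,h)$ and $(v,h+1)$ for every arc $u\to v$ and every $h<k$. Write $x\nearrow_k y$ if $(x_j,0)$ and $(y_j,k)$ are connected in $D_j[k]$ for every $j$. By Lemma 4,
$$x\nearrow_k y\quad\Longrightarrow\quad D\text{ has a walk of shape }U_k\text{ from }x\text{ to }y. \tag{1}$$

Call $x$ a *$k$-base* if $x\nearrow_k y$ for some $y$. For a $k$-base $x$, let $C_j$ be the component of $(x_j,0)$ in $D_j[k]$. Applying (1) twice with the same $y$ gives
$$(x'_j,0)\in C_j\text{ for all }j\quad\Longrightarrow\quad D\text{ has a walk of shape }U_k\overline U_k\text{ from }x\text{ to }x'. \tag{2}$$

**Widening the range.** Start with $x=s$ and $k=0$. We maintain a $k$-base $x$ connected to $s$. While $k<N$, compute the components $C_j$ and proceed as follows.

- (a) If every $C_j$ contains a node $(y_j,k)$ such that $y_j$ has an outgoing arc, then $x$ is a $(k+1)$-base. Increase $k$.
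- (b) Otherwise, suppose that every $C_j$ contains a node $(x'_j,0)$ with an incoming arc $x''_j\to x'_j$. Then $x''$ is a $(k+1)$-base, and it is connected to $x$ by (2). Replace $x$ by $x''$ and increase $k$.
- (c) Otherwise, stop.

If we stop in (c), every walk in $D$ from $x$ has all its heights in $[0,k]$. Indeed, a first step out of this interval would, in each coordinate, witness the condition of (a) or of (b).

This takes polynomial time. Let it produce $(x,k)$ from $s$ and $(y,k')$ from $t$. By symmetry, assume $k\le k'$. It remains to decide whether $x$ and $y$ are connected.

**Case 1: $k<N$.** We claim that $x$ and $y$ are connected if and only if $(y_j,0)\in C_j$ for all $j$, where the $C_j$ belong to $(x,k)$. Sufficiency is (2).

For necessity, take a walk from $x$ to $y$. Its heights lie in $[0,k]$; let $h$ be its net height. Since $y$ is a $k'$-base, (1) extends the walk to height $h+k'$. Thus $h+k'\le k\le k'$, and so $h=0$. Projecting to coordinate $j$ shows that $(y_j,0)\in C_j$.

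**Case 2: $k=k'=N$.** We first show that $x$ and $y$ are $M$-bases for every $M$. In $D_j$, take a walk from $x_j$ with heights in $[0,N]$ and net height $N$. Its last visits to the heights $0,\dots,N$ occur in this order, and two of them are at the same node. Between them lies a closed walk of positive net height that never falls below its starting height. Repeating it gives a walk from $x_j$ with nonnegative and unbounded heights. Stop this walk when it first reaches $M$. Doing so for every $j$ shows that $x$ is an $M$-base. The same argument applies to $y$.

For $M\ge |V(D)|$, the walk from $x$ supplied by (1) visits some node of $D$ at two different heights. Therefore $D$ has a closed walk $Z$ at $x$ with nonzero net height. Reversing it if necessary, we may assume that this height is negative.

We claim that $x$ and $y$ are connected if and only if, for some integer $\delta$, every $D_j$ has a walk $W_j$ from $x_j$ to $y_j$ of net height $\delta$. Necessity follows by projection.

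For sufficiency, choose $M$ larger than the absolute values of all heights on $Z$ and on the $W_j$. Starting from $x$, repeat $Z$ until the height first equals $-M$, at a node $x'$. The heights on this walk lie in $[-M,M]$. Choose $y'$ with $y\nearrow_{M-\delta}y'$. In coordinate $j$, go back from $x'_j$ to $x_j$, follow $W_j$ to $y_j$, and climb to $y'_j$. With $x_j$ placed at height $0$, this walk starts at $-M$, ends at $M$, and stays in $[-M,M]$. Hence $x'\nearrow_{2M}y'$. By (1), the nodes $x,x',y',y$ are all connected, which proves the claim.

To test the condition, reject if some $y_j$ is outside the component of $x_j$. Otherwise take a spanning tree of that component, and let $\phi_j(v)$ be the net height of the tree path from $x_j$ to $v$. Let $p_j$ be the greatest common divisor of the numbers $\phi_j(u)+1-\phi_j(v)$ over all arcs $u\to v$ of the component.

Each of these numbers is the net height of a closed walk at $x_j$. Also, every walk from $x_j$ to $v$ has net height congruent to $\phi_j(v)$ modulo $p_j$. The net heights of walks from $x_j$ to $y_j$ therefore form exactly the set $\phi_j(y_j)+p_j\mathbb Z$, and $p_j\neq0$ because of $Z$. By the Chinese Remainder Theorem for arbitrary moduli, these sets have a common element if and only if
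$$\phi_i(y_i)\equiv\phi_j(y_j)\pmod{\gcd(p_i,p_j)}\qquad\text{for all }i,j.$$
This can be checked in polynomial time. ◀

▶ **Remark.** Suppose that all closed walks in the $D_j$ have net height zero. Then Case 2 cannot occur. If $s$ and $t$ are connected, the algorithm yields the shape of a connecting walk as a concatenation of $O(N)$ single steps and words $U_k,\overline U_k$ with $k\le N$. It therefore yields a straight-line grammar for this shape in polynomial time.

### A.3 Walks with Two Labels

Let $\Pi_{ab}$ be the subgraph of $\Pi$ induced by the nodes labeled $a$ or $b$.

▶ **Lemma 10.** *Given undirected examples and nodes $s,t$ of $\Pi_{ab}$, one can decide in polynomial time whether $s$ and $t$ are connected in $\Pi_{ab}$. If they are, and all examples are forests, one can also compute in polynomial time a straight-line grammar for the label word of a connecting walk.*

**Proof.** The nodes of $D_j$ are the pairs $(v,i)$ with $i\in\mathbb Z_4$ and $v$ a node of $g_j$ labeled $\lambda(i)$. Two such pairs $(u,i)$ and $(v,i+1)$ are joined by an arc $(u,i)\to(v,i+1)$ if $u$ and $v$ are adjacent in $g_j$. Write $s^i=((s_1,i),\dots,(s_m,i))$, and fix $i$ such that $\lambda(i)$ is the label of $s$.

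Every walk in $\Pi_{ab}$ from $s$ lifts to a walk from $s^i$ in the product of the $D_j$. At each step, exactly one of the two neighboring residues has the required label. Conversely, along any walk from $s^i$ the residues in all coordinates remain equal, so the walk projects to $\Pi_{ab}$. It thus suffices to apply Theorem 5 to $s^i$ and $t^{i'}$, for the two residues $i'$ that have the label of $t$.

Suppose that $g_j$ is a forest. A nonempty closed walk in $D_j$ projects to a closed walk in $g_j$, which must contain an immediate reversal $u,v,u$. A node $(v,h)$ has only one incident arc whose other end lies over $u$. Hence these two steps traverse the same arc in opposite directions, and they can be removed. By induction, every closed walk in $D_j$ has net height zero.

The remark above now gives a grammar for the shape of a connecting walk. The label at height $h$ is $\lambda(i+h)$. Making four copies of each nonterminal, one per starting residue, gives a grammar for the label word. ◀

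### A.4 Proof of Theorem 3

Let $N$ be the largest number of nodes of an example. If there is only one distinguished label, it suffices to check that it occurs in every example. So assume that there are at least two.

An *anchor* is a node of $\Pi$ whose label is not repeated. An anchor is determined by its label, so there are at most $N$ anchors and they can be listed. We name anchors by their labels, and write $A_j$ for coordinate $j$ of an anchor $A$. A *link* is a walk between distinct anchors with no anchor among its inner nodes. Two anchors are connected in $\Pi$ exactly when a chain of links joins them. The projection to $g_j$ of a link from $A$ to $B$ has neither $A_j$ nor $B_j$ as an inner node.

In each of the three cases, we give a polynomial procedure for a pair of distinct anchors. It either finds the label word of a walk between them, or correctly reports that no link joins them.

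Join two anchors in an auxiliary graph whenever the procedure finds a walk. If no distinguished label is repeated, Proposition 2 shows that $\Delta$ is satisfiable exactly when the distinguished labels all belong to anchors in one component of this graph. To obtain a pattern, take a minimal subtree containing those anchors and replace each edge by a path with the word found.

**Case (1).** Let $a$ be the repeated label; if there is none, let $a$ be an unused label. A link from $A$ to $B$ exists exactly when, for some $k\geq 0$, every example has a walk spelling $Aa^kB$.

If $k\ge2$, the inner part of each such walk is a walk of positive length among nodes labeled $a$. It can be replaced by one of positive length at most $2N$, with the same ends and parity. It can then be lengthened by any even amount. Hence it suffices to test $k\le 2N+1$, and each test is done separately in each example.

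It remains to treat the possibility that $a$ is distinguished. The other distinguished labels must then belong to anchors in one component of the auxiliary graph. The corresponding component of $\Pi$ contains the label $a$ exactly when one of its anchors has a neighbor labeled $a$ in every example. If so, we include that anchor in the subtree and attach to it an output leaf labeled $a$.

**Case (2).** Let $g_1$ have maximum degree at most two. It contains at most two simple paths from $A_1$ to $B_1$. The projection of a link is a walk in one of them: it is either a single edge, or its inner nodes lie in a component of $g_1-\{A_1,B_1\}$ that is adjacent to both ends.

For each such path $Q$, of length $k$, test whether $(A_1,A_j)$ and $(B_1,B_j)$ are connected in $Q\otimes g_j$ for every $j$. If a link exists, some $Q$ passes the test.

Suppose that $Q$ passes. Each $Q\otimes g_j$ is $k$-layered by the position on $Q$, with at most $N$ nodes per level. By Lemma 4, all these graphs have connecting walks of shape $U_k$. The shape determines the walk in $Q$, so all these walks have the same label word. They therefore give a walk from $A$ to $B$ in $\Pi$. Copying each nonterminal of the grammar for $U_k$ once per feasible starting position gives a grammar for the label word.

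**Case (3).** Let the repeated labels be $a$ and $b$; if there are fewer, Case (1) applies. First test whether $A$ and $B$ are adjacent.

Consider a link with inner nodes. Its projection to the forest $g_j$ never returns to $A_j$, so its second node is the second node of the unique path from $A_j$ to $B_j$. Its penultimate node is determined in the same way. Thus there is at most one candidate $s$ for the first inner node of the link, and at most one candidate $t$ for the last. Check that both are nodes of $\Pi_{ab}$, and apply Lemma 10. ◀

### A.5 Proof of Theorem 6

**Membership.** By Theorem 3 we may assume that there are exactly two repeated labels, $a$ and $b$. If $\Delta$ is satisfiable, choose nodes $o_1,\dots,o_n$ with the distinguished labels in one component of $\Pi$, and a simple path from $o_1$ to each $o_i$. Each path has at most $N$ anchors, and hence at most $N+1$ maximal stretches without anchors.

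The certificate lists, in order, the anchors of each path and the first and last node of each stretch. Labels and the required adjacencies are checked directly. Connectivity of the ends of each stretch is checked by Lemma 10. Any accepted certificate proves satisfiability, by Proposition 2.

**Hardness.** We adapt the prime encoding of [19]. Given a 3-CNF formula with at least one clause, associate the $i$-th prime $p_i$ with the variable $x_i$. An integer $z$ encodes the assignment in which $x_i$ is true exactly when $p_i$ divides $z$.

For a clause $C$, let $q_C$ be the product of the primes of its variables. The example for $C$ is a cycle on $\mathbb Z_{4q_C}$, labeled by $\lambda$, with two further nodes labeled $S$ and $F$. Join $S$ to $0$. Join $F$ to $4z$ for every $z\in\mathbb Z_{q_C}$ that encodes values satisfying $C$. The distinguished labels are $(S,F)$. The construction has polynomial size.

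Every assignment is encoded by some $z\geq 1$. If the assignment satisfies the formula, the path $S\lambda(0)\lambda(1)\cdots\lambda(4z)F$ satisfies the dataset.

Conversely, take a simple path in $\Pi$ from $S$ to $F$. Its inner word is over $\{a,b\}$ and determines a walk on $\mathbb Z$ from $0$ to some $h$. In the example for $C$, the inner walk is this walk modulo $4q_C$. Since it ends next to $F$, we have $h=4z$ for an integer $z$ whose assignment satisfies every clause. ◀

### A.6 Proof of Theorem 7

For membership, guess a walk in $\Pi$ that visits all the distinguished labels. Store only the current tuple and the distinguished labels seen so far. Proposition 2 and Savitch's theorem give the bound.

For hardness we use the following PSPACE-complete problem [9]. The input is a 3-CNF formula and two satisfying assignments $\alpha,\beta$. The question is whether $\alpha$ can be changed into $\beta$ by flipping one variable at a time, with every intermediate assignment satisfying the formula. We delete clauses that contain complementary literals. By repeating literals, we write every clause as $\ell_1\vee\ell_2\vee\ell_3$.

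**Registers.** A *register* has a list of states. Each variable has a register with list (false, true). Each clause has two registers, with lists $(1,\bot,3)$ and $(2,\bot,3)$. The following pairs of states *conflict*:

- state $i\in\{1,2,3\}$ of a clause register, and the variable state that falsifies the literal $\ell_i$ of that clause;
- the states $\bot$ of the two registers of the same clause.

A *configuration* chooses one state for each register, and is *legal* if no two chosen states conflict. A *move* passes between legal configurations by replacing one state with a neighboring state in its list.

The variable states of a legal configuration satisfy the formula. For one clause, arrange the eight pairs of states other than $(\bot,\bot)$ in the cycle
$$(1,\bot),\ (1,2),\ (\bot,2),\ (3,2),\ (3,\bot),\ (3,3),\ (\bot,3),\ (1,3).$$
Consecutive pairs differ by one step in one register. For each nonempty $I\subseteq\{1,2,3\}$, the pairs with entries in $I\cup\{\bot\}$ form a nonempty interval of this cycle. Hence every satisfying assignment extends to a legal configuration, and all its legal extensions are connected by moves.

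If two satisfying assignments differ in one variable, every clause has a literal true in both, because no clause has complementary literals. We can move the registers of each clause to a pair that mentions only this literal, and then flip the variable.

Fix legal configurations $A$ and $B$ extending $\alpha$ and $\beta$. We have shown that $\alpha$ can be changed into $\beta$ exactly when moves lead from $A$ to $B$.

A *switch* is a pair of neighboring states of one register. Number all switches $e_1,\dots,e_M$. A state *permits* a switch of another register if it conflicts with neither state of that switch. In a legal configuration, a register that is in a state of $e_i$ can move along $e_i$ exactly when the states of all other registers permit $e_i$.

**The examples.** Let $T$ be the following labeled tree. Start with the path $0,1,\dots,M+1$, labeled by $\lambda$. For $1\le i\le M$, attach to $i$ a leaf $d_i$ labeled $c$. Attach a leaf labeled $S$ to $0$, and a leaf labeled $F$ to $M+1$. The neighbors of any node of $T$ have distinct labels. Thus a walk in $T$ from $S$ is determined by its label word.

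For each register $R$ we build an example $g_R$. Every node of $g_R$ lies *over* a node of $T$ and takes its label. Adjacent nodes lie over adjacent nodes.

1. For each state $q$ of $R$, create a path $(q,0),\dots,(q,M+1)$ over $0,\dots,M+1$. This is the *track* of $q$, and its nodes *belong* to $q$.
2. For each switch $e_i=\{q,q'\}$ of $R$, with $q$ before $q'$ in the list, join $(q,M+1)$ to $(q',0)$ by a path called a *ramp*. Its new inner nodes lie, in order, over
$$M,\ M-1,\ \dots,\ i,\ d_i,\ i,\ i-1,\ \dots,\ 1 .$$
The node over $d_i$ is the *gate*. Nodes before the gate belong to $q$, and nodes after it belong to $q'$.
3. Consider each node over some $i\in\{1,\dots,M\}$, belonging to a state $q$. If $e_i$ is a switch of another register and $q$ permits it, attach to this node a new leaf over $d_i$.
4. Attach a leaf over $S$ to $(A_R,0)$ and a leaf over $F$ to $(B_R,M+1)$, where $A_R$ and $B_R$ are the states of $R$ in $A$ and $B$.

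The tracks and ramps form a single path, and each of its nodes receives at most one leaf. So $g_R$ is a caterpillar of maximum degree at most three. With distinguished labels $(S,F)$, the dataset is output identifying and has polynomial size.

**From moves to a walk.** Represent a configuration by the node of $\Pi$ whose coordinates are the nodes $(q,0)$ of its states. Consider a move of $R$ along $e_i$, from $q$ to the next state $q'$. Let all examples follow the walk
$$0,\ 1,\ \dots,\ M+1,\ M,\ \dots,\ i,\ d_i,\ i,\ \dots,\ 0$$
of $T$. The example $g_R$ follows its track and then the ramp to $(q',0)$. Every other example goes along its current track and back, visiting the leaf over $d_i$ on the way. This leaf exists because its state permits $e_i$.

A move in the opposite direction is simulated by the reversed walk. Finally, the node representing $A$ is adjacent to $S$, and the tracks connect the node representing $B$ to $F$. Hence, if moves lead from $A$ to $B$, then $S$ and $F$ are connected in $\Pi$.

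**From a walk to moves.** Take a simple path from $S$ to $F$ in $\Pi$. Its coordinates have the same label word, so they all lie over the same walk in $T$. Whenever that walk is at one of $0,\dots,M+1$, the states to which the coordinates belong form a configuration. The first such configuration is $A$ and the last is $B$. A step between $h$ and $h+1$ changes no state.

The only other possibility is an excursion $i,d_i,i$. Let $e_i$ be a switch of $R$. In every example other than $g_R$, the node visited over $d_i$ is a leaf from item 3. The state of that example therefore permits $e_i$ and does not change. In $g_R$, the only node over $d_i$ is the gate, so the states before and after the excursion both lie in $e_i$.

Thus each excursion either preserves the configuration or performs a move. By induction all the configurations are legal, and moves lead from $A$ to $B$. Proposition 2 completes the proof. ◀

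## B Proofs for Section 5

### B.1 Proof of Proposition 8

An injectively satisfying pattern has no more nodes than a positive example. Guess the pattern and its embeddings in the positive examples. Then check universally that no map into a negative example is an injective embedding. This gives membership in $\Sigma_2^P$, and in NP if there are no negative examples.

A pattern without wildcards has at most one label-preserving map into a uniquely labeled graph. In that case the universal check takes polynomial time.

Finally, suppose that there is only one positive example. Replace each wildcard of a satisfying pattern by the label of its image in that example. The positive embedding survives, and no new embedding in a negative example appears. So wildcards are unnecessary, and the previous case applies. ◀

### B.2 Proof of Theorem 9

Membership is given by Proposition 8. For hardness, let $\varphi$ be a 3-CNF formula over $x_1,\dots,x_k$, and let $X=\{x_1,\dots,x_n\}$ with $1\le n\le k$. An assignment to $X$ is *extendable* if it extends to a satisfying assignment of $\varphi$. Deciding whether some assignment to $X$ is not extendable is $\Sigma_2^P$-complete [18]. We may assume that the clauses $C_1,\dots,C_m$ are nonempty and that no variable occurs twice in a clause.

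The following lemma is the textbook reduction [17], with some edges subdivided.

▶ **Lemma 11.** *One can construct in polynomial time a connected undirected graph $H$, with distinct nodes $s$, $t$ and $r_\ell$ for each literal $\ell$ over $X$, with the following property. For an assignment $\alpha$ to $X$, let $H_\alpha$ be obtained by deleting the nodes $r_\ell$ with $\ell$ false under $\alpha$. Then $H_\alpha$ has a Hamiltonian path from $s$ to $t$ if and only if $\alpha$ is extendable.*

**Proof.** We first build a digraph. It has nodes $d_0,\dots,d_k$ and $c_1,\dots,c_m$. For each variable $x_i$ it has a *row* $(i,1),\dots,(i,3m+3)$, with arcs in both directions between consecutive nodes.

Add arcs from $d_{i-1}$ to both ends of row $i$, and from both ends to $d_i$. The arc from $d_{i-1}$ to $(i,1)$ is the *entry* of $x_i$, and the arc from $d_{i-1}$ to $(i,3m+3)$ is the entry of $\neg x_i$. If $x_i\in C_j$, add $(i,3j)\to c_j\to(i,3j+1)$. If $\neg x_i\in C_j$, add $(i,3j+1)\to c_j\to(i,3j)$.

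A satisfying assignment gives a Hamiltonian path from $d_0$ to $d_k$. Use the entries of the true literals, and visit each $c_j$ from the row of one of its true literals.

Conversely, consider such a path. Each node $(i,3j+2)$, $0\le j\le m$, has only two neighbors, so it is next to both on the path. For $1\le j\le m$, it follows that $(i,3j)$ and $(i,3j+1)$ are either consecutive on the path or both next to $c_j$. Hence each row is traversed from one end to the other, with some clause nodes inserted, starting with the entry of a literal. By the directions of the arcs, each inserted clause contains that literal. Every $c_j$ is inserted in some row. So the entries used define a satisfying assignment.

Now replace each node $v$ by an undirected path $v^1v^2v^3$, and each arc $u\to v$ by an edge $u^3v^1$. Put $s=d_0^1$ and $t=d_k^3$. A Hamiltonian path from $s$ to $t$ uses both edges at every $v^2$, so it traverses every triple in the order $v^1,v^2,v^3$. Such paths therefore correspond to the directed Hamiltonian paths above.

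Finally, subdivide the entry of each literal $\ell$ over $X$ by a node $r_\ell$. In $H_\alpha$ the entries of the false literals are unavailable. The entries of the true literals must then be used, so their subdivision has no effect. ◀

**The two graphs.** Let $L=|V(H)|-n$, which is the number of nodes of every $H_\alpha$. Below, $i$ ranges over $1,\dots,n$ and $\ell$ over $\{x_i,\neg x_i\}$. We write $\bar\ell$ for the complement of $\ell$.

We build undirected graphs $G^+$ and $G^-$. They share the *named* nodes $u_0,u_i,v_\ell,w_i,e,f$ and the edges
$$v_{x_i}u_i,\qquad v_{\neg x_i}w_i,\qquad w_iu_i,\qquad u_ne .$$
All other nodes are *anonymous*.

The graph $G^+$ has, in addition:

- for each $i$, nodes $z_i,y_{x_i},y_{\neg x_i}$ and edges $u_{i-1}z_i$, $z_iy_\ell$, $y_\ell v_\ell$;
- a path from $e$ to $f$ with $L$ new inner nodes, called the *tail*.

The graph $G^-$ has, in addition to the shared part:

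- a copy of $H$, with edges $es$ and $tf$;
- for each $i$, a node $z'_i$ and edges $u_{i-1}z'_i$, $z'_ir_\ell$, $r_\ell v_\ell$;
- for each $i$, a path from $v_{x_i}$ to $v_{\neg x_i}$ with three new inner nodes, called the $i$-th *bypass*.

Note that $G^-$ is connected. For an assignment $\alpha$ to $X$, let $P_\alpha$ be the simple path from $u_0$ to $f$ in $G^+$ that passes through the nodes $v_\ell$ with $\ell$ false under $\alpha$.

▶ **Lemma 12.** *Suppose that every assignment to $X$ is extendable. Let $K$ be a subgraph of $G^+$ of maximum degree at most two. Then there is an injection $\theta:V(G^+)\to V(G^-)$ that fixes the named nodes and sends edges of $K$ to edges.*

**Proof.** For each $i$, the node $z_i$ has three edges, and $K$ omits at least one of them.

- If $K$ omits $u_{i-1}z_i$, send $y_{x_i},z_i,y_{\neg x_i}$, in order, to the inner nodes of the $i$-th bypass.
- Otherwise, choose $\ell$ such that $K$ omits $z_iy_{\bar\ell}$. Send $z_i$ to $z'_i$, send $y_\ell$ to $r_\ell$, and send $y_{\bar\ell}$ to the bypass node next to $v_{\bar\ell}$. Call $\ell$ *used*.

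At most one literal of each variable is used, so some assignment $\alpha$ makes all used literals false. No node of $H_\alpha$ is an image so far. Send the $L$ inner nodes of the tail along a Hamiltonian path from $s$ to $t$ in $H_\alpha$, which exists by Lemma 11. ◀

▶ **Lemma 13.** *If an injective, edge-preserving map from $P_\alpha$ to $G^-$ fixes the named nodes of $P_\alpha$, then $\alpha$ is extendable.*

**Proof.** The only path of length three from $u_{i-1}$ to $v_\ell$ in $G^-$ is $u_{i-1}z'_ir_\ell v_\ell$. Indeed, the other neighbors of $u_{i-1}$, if any, are $v_{x_{i-1}}$ and $w_{i-1}$, and neither shares a neighbor with $v_\ell$.

Hence the part of $P_\alpha$ before $e$ occupies every $u_i$, every $z'_i$, and the nodes $r_\ell$ and $v_\ell$ for every false literal $\ell$. The tail is sent to a simple path from $e$ to $f$ that avoids the occupied nodes.

Let $B_i$ consist of the inner nodes of the $i$-th bypass and those of $v_{x_i},v_{\neg x_i},w_i$ that are not on $P_\alpha$. Outside $B_i$, this set has just one unoccupied neighbor, namely $r_\ell$ for the true literal $\ell$ of $x_i$. A simple path that avoids the occupied nodes cannot both enter and leave $B_i$.

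So all $L$ inner nodes of the tail are sent into $H_\alpha$, with the first sent to $s$ and the last to $t$. They form a Hamiltonian path, and Lemma 11 applies. ◀

**The datasets.** In all cases, $u_0$ and $f$ receive the distinguished labels $S$ and $F$. The graph $G^+$ is positive and $G^-$ is negative.

1. For Case (1), give each named node its own label, the same in both graphs. Give all anonymous nodes one further label $a$.
2. For Case (2), label $u_1,\dots,u_n$, all $v_\ell$ and all $w_i$ by $b$. Label $e$ and all anonymous nodes by $a$.
3. For Case (3), take two positive copies of $G^+$. Label the named nodes as in Case (1). Give every anonymous node of the three graphs a label used nowhere else.

For the directed versions, orient $G^+$ from $u_0$ towards $f$ along the paths $P_\alpha$, and replace each edge of $G^-$ by two opposite arcs. All these datasets have the form required by the theorem.

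**If every assignment is extendable, no pattern injectively satisfies the dataset.** Let $p$ be a pattern, possibly with wildcards and descendant edges, that has an injective embedding in every positive example. Let $\mu$ be such an embedding in the first one.

The pattern is a path between its two output nodes. In the undirected case this holds because all leaves are output nodes. In the directed case $u_0$ has no incoming arc, so the first output node is the root and the second is the only leaf.

Since $\mu$ is injective, the images of the child edges form a subgraph $K$ of maximum degree at most two. Take $\theta$ from Lemma 12. The map $\theta\circ\mu$ is injective, preserves child edges, and sends the output nodes to $u_0$ and $f$. It respects descendant edges because $G^-$ is connected, and strongly connected in the directed version.

It also preserves labels. In Cases (1) and (2), $\theta$ fixes the named nodes and therefore sends anonymous nodes to anonymous nodes, all of which are labeled $a$. In Case (3), a label of $p$ other than $*$ must occur in both positive examples. It is therefore the label of a named node, which $\theta$ fixes.

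Thus $p$ has an injective embedding in the negative example.

**If $\alpha$ is not extendable, some pattern injectively satisfies the dataset.** Take $P_\alpha$ as a pattern, with child edges only and with its ends as output nodes. In Case (3), put wildcards on its anonymous nodes. This pattern embeds injectively in the positive examples. By Lemma 13, it suffices to show that any injective embedding in $G^-$ would fix its named nodes. This is immediate in Cases (1) and (3), where those nodes have unique labels.

In Case (2), the label word of $P_\alpha$ is
$$S\ \ aab^{\,j_1}\ \ aab^{\,j_2}\ \cdots\ aab^{\,j_n}\ \ a^{L+1}F ,$$
where $j_i=2$ if the path uses $v_{x_i}$, and $j_i=3$ if it uses $v_{\neg x_i}$. The nodes $u_0$ and $f$ are fixed.

Suppose that $u_{i-1}$ is fixed. Its only neighbor labeled $a$ is $z'_i$. The neighbors of $z'_i$ labeled $a$ are $r_{x_i}$ and $r_{\neg x_i}$, and the only neighbor of $r_\ell$ labeled $b$ is $v_\ell$. The path
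$$v_{x_i},\ u_i,\ w_i,\ v_{\neg x_i}$$
is a component of the subgraph of nodes labeled $b$. By injectivity, the block $b^{\,j_i}$ is sent to the first $j_i$ nodes of this path, counted from one of its ends.

If $j_i=2$ and the block starts at $v_{\neg x_i}$, or if $j_i=3$ and it starts at $v_{x_i}$, then it ends at $w_i$. This is impossible, since the next label is $a$ and $w_i$ has no neighbor labeled $a$. So the nodes of the block, including $u_i$, are fixed.

By induction this holds for all $i$. Finally, $e$ is fixed because it is the only neighbor of $u_n$ labeled $a$.

Hence, in every case, the dataset is injectively satisfiable exactly when some assignment to $X$ is not extendable. ◀
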